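# Dimension-Free Approximate Maximum Principle for Proper Controls with Lipschitz Dynamics and State Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove an approximate maximum principle, valid at every mesh point, for Euler discretizations of nonconvex control problems whose dynamics, cost, endpoint constraints and pathwise state constraint are only Lipschitz in the state. The state space is a separable Banach space, the velocities lie in a bounded set $W$, and the error bound is explicit and dimension-free. Under the usual properness of the optimal controls and consistency of the equality tolerances, the error tends to zero if the Rademacher averages of $W$ do. For closed convex symmetric $W$, this condition is also necessary for the principle to hold in all such problems. In particular, all bounded velocity sets are allowed exactly when the state space has nontrivial type.**

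Keywords. Approximate maximum principle, Euler scheme, nonsmooth dynamics, state constraints, Rademacher type.

## I. Introduction

Let $X$ be a separable real Banach space. Our starting point is the problem

$$(P)\begin{cases}\text{minimize } \varphi_0(x(T))\ \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\quad x(0)=x_0\in X,\\ \varphi_i(x(T))\le 0,\quad 1\le i\le m_1,\\ \varphi_i(x(T))=0,\quad m_1<i\le m,\\ g(t,x(t))\le 0,\quad 0\le t\le T.\end{cases}$$

The sets $U(t)$ are nonempty, $f$ takes values in $X$, and $\varphi_i$, $g$ are real-valued. Several state constraints reduce to one by taking their maximum. With $h=T/N$ and $t_k=kh$, the Euler scheme turns $(P)$ into

$$(P_N)\begin{cases}\text{minimize } \varphi_0(x_N)\ \text{ subject to}\\ x_{k+1}=x_k+hf(t_k,x_k,u_k),\quad u_k\in U(t_k),\quad 0\le k<N,\\ \varphi_i(x_N)\le\alpha_i,\quad 1\le i\le m_1,\\ |\varphi_i(x_N)|\le\delta_i,\quad m_1<i\le m,\\ g(t_k,x_k)\le\beta,\quad 0\le k\le N.\end{cases}$$

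The tolerances $\alpha_i,\beta\in\mathbb R$ and $\delta_i>0$, like the processes themselves, depend on $N$. A feasible process $(\bar x,\bar u)$ is *$\sigma$-optimal* if its cost exceeds the infimum by at most $\sigma\ge0$.

Put $H(t,x,p,u)=\langle p,f(t,x,u)\rangle$ for $p\in X^*$. When the velocity sets are not convex, optimal controls of $(P_N)$ need not maximize $H$. An *approximate maximum principle* (AMP) asserts that, for a suitable adjoint sequence and a small $\varepsilon$,

$$H(t_k,\bar x_k,p_{k+1},\bar u_k)\ge\sup_{u\in U(t_k)}H(t_k,\bar x_k,p_{k+1},u)-\varepsilon,\qquad 0\le k<N.\tag{1}$$

For smooth data and endpoint constraints, the AMP is due to Mordukhovich [4]; see also [5, Section 6.4]. It rests on two conditions as $N\to\infty$. The first is *consistency*:

$$h/\delta_i\to0,\qquad m_1<i\le m.\tag{2}$$

The second is *properness*: for each fixed $j\ge1$,

$$\max_{0\le k<N}\min\{|\bar u_k-\bar u_{k-j}|,\ |\bar u_k-\bar u_{k+j}|\}\to0,\tag{3}$$

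where a term with an index outside $\{0,\dots,N-1\}$ equals $+\infty$. The formulation through sequences of mesh points used in [1] implies (3), by compactness of $[0,T]$.

Mordukhovich and Shvartsman [2] showed that neither condition can be dropped, and that subgradients of a nonsmooth cost cannot be taken at $\bar x_N$ itself. They later obtained the following result [1].

**Theorem 1. (AMP for Convex Endpoint Functions)** *Let $X=\mathbb R^n$, let the state constraint be absent, and let $(\bar x,\bar u)$ be optimal in $(P_N)$. Suppose that:*

*(a) $U(\cdot)$ is Hausdorff continuous with compact values in a Euclidean space, and $f,f_x$ are continuous for $u\in U(t)$ and $(t,x)$ in a compact tube containing balls of a fixed radius around the optimal states;*

*(b) conditions (2) and (3) hold, and $\bar x_N\to\tilde x$;*

*(c) $\varphi_0,\dots,\varphi_{m_1}$ are convex and the remaining $\varphi_i$ are $C^1$.*

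*Then, for each $\varepsilon>0$ and all large $N$, condition (1) holds with*

$$p_k=p_{k+1}+hH_x(t_k,\bar x_k,p_{k+1},\bar u_k),\qquad -p_N\in\sum_{i\le m_1}\lambda_i\partial\varphi_i(\tilde x)+\sum_{i>m_1}\lambda_i\nabla\varphi_i(\tilde x).$$

*Here $\lambda$ is a unit vector, $\lambda_i\ge0$ for $i\le m_1$, and $\lambda_i|\varphi_i(\bar x_N)-\alpha_i|<\varepsilon$ for $1\le i\le m_1$.*

The journal sequel [3] also concerns nonsmooth objectives and endpoint constraints. In continuous time, however, the maximum principle covers Lipschitz dynamics and pathwise state constraints as well [6], [7]. We know of no published AMP with either feature. We prove one with both, estimate its error independently of the dimension, and determine the state spaces in which it holds.

Replacing $H_x$ by a subdifferential along $\bar x$ does not work. Adapting an idea from [2], minimize $x^2(1)$ subject to

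$$\dot x^1=u\in\{0,1\},\qquad \dot x^2=|x^1|,\qquad x(0)=(-1/3,0).$$

For $N=3n+1$, the control equal to $1$ on the first $n$ steps and to $0$ afterwards minimizes every $|x_k^1|$. It is therefore optimal, and it satisfies (3). Since $\bar x^1_k<0$ for all $k$, the adjoint equation gives $p^1_k=1-t_k$. The error in (1) at $k=n$ then tends to $2/3$. Subgradients at nearby points must therefore be admitted.

For a locally Lipschitz function $\psi$, let $\partial\psi$ be the limiting subdifferential if $\dim X<\infty$, and the Clarke subdifferential otherwise. Write $B(x,r)$ for the open ball. Following Goldstein [8], let $\partial^r\psi(x)$ be the weak\* closed convex hull of $\bigcup_{y\in B(x,r)}\partial\psi(y)$.

We call $(\bar x,\bar u)$ an *$(\varepsilon,r)$-extremal* if there are numbers $\lambda_i,\mu_k$, functionals $p_k,\gamma_k\in X^*$ and a point $z\in B(\bar x_N,r)$ that satisfy (1) and

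$$\lambda_0,\dots,\lambda_{m_1}\ge0,\qquad\mu_k\ge0,\qquad\sum_{i=0}^m|\lambda_i|+\sum_{k=0}^N\mu_k=1,\tag{4}$$

$$p_k\in p_{k+1}+h\,\partial_x^rH(t_k,\bar x_k,p_{k+1},\bar u_k)-\mu_k\gamma_k,\qquad 0\le k<N,\tag{5}$$

$$-p_N\in\sum_{i=0}^m\partial(\lambda_i\varphi_i)(z)+\mu_N\gamma_N,\tag{6}$$

$$\lambda_i\ne0\ \Longrightarrow\ \begin{cases}\varphi_i(\bar x_N)\ge\alpha_i-r,&1\le i\le m_1,\\ \lambda_i\varphi_i(z)>0,&m_1<i\le m,\end{cases}\tag{7}$$

$$\mu_k>0\ \Longrightarrow\ \gamma_k\in\operatorname{co}\bigcup\big\{\partial_xg(t_j,y):\ |t_j-t_k|\le r,\ y\in B(\bar x_j,r),\ g(t_j,\bar x_j)\ge\beta-r\big\}.\tag{8}$$

If there is no state constraint, all $\mu_k$ are zero. The set in (8) is a discrete counterpart of the hybrid subdifferential of [6], [7]. As in continuous time, the conditions may degenerate when the state constraint is active at $t=0$.

Our hypotheses involve constants $L\ge1$ and $M,R>0$, and a nondecreasing function $\omega:[0,R]\to[0,M]$ with $\omega(0+)=0$.

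**(H1)** The maps $F_k:=f(t_k,\cdot,\bar u_k)$ and $g(t_k,\cdot)$ are $L$-Lipschitz on $B(\bar x_k,R)$, and the $\varphi_i$ are $L$-Lipschitz on $B(\bar x_N,R)$. For $x\in B(\bar x_k,R)$ and $u\in U(t_k)$,
$$\|f(t_k,x,u)-f(t_k,\bar x_k,u)\|\le\omega(\|x-\bar x_k\|).$$

**(H2)** All the sets $f(t_k,\bar x_k,U(t_k))$ lie in a set $W$ whose elements have norm at most $M$.

Thus only the reference vector field must be Lipschitz, as in Łojasiewicz's refinement of the continuous-time principle [9]. Put

$$d_k(u)=f(t_k,\bar x_k,u)-f(t_k,\bar x_k,\bar u_k),\qquad D_k=d_k(U(t_k)),$$

and let $\Delta(k,l)$ be the Hausdorff distance between $D_k$ and $D_l$. A sequence of processes is *proper in velocities* if (3) holds with $\Delta(k,l)$ in place of $|\bar u_k-\bar u_l|$. This requires no topology on the controls, and it follows from (a) and (3).

A *$q$-partition* divides $\{0,\dots,N-1\}$ into blocks of at least $q$ and at most $2q-1$ consecutive indices. Its *oscillation* is the largest value of $\Delta(k,l)$ with $k,l$ in the same block.

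Finally, with independent symmetric random signs $\chi_i$, define the Rademacher averages

$$\rho_W(q)=\sup_{v_1,\dots,v_q\in W}\frac1q\,\mathbb E\Big\|\sum_{i=1}^q\chi_iv_i\Big\|.$$

**Theorem 2. (Dimension-Free Nonsmooth AMP)** *Let $(\bar x,\bar u)$ be $\sigma$-optimal in $(P_N)$ and satisfy (H1) and (H2). Put $C=100L^2e^{LT}(M+T+1)$.*

*(i) Take a $q$-partition with oscillation $\kappa$, and suppose that $r:=Cqh\le R$ and $\sigma\le qh$. Set*

$$\eta=\rho_W(q)+\omega(r)+qh+\frac{\sigma}{qh}.$$

*If $\delta_i\ge r\eta$ for all $i>m_1$, then $(\bar x,\bar u)$ is a $(C(\eta+\kappa),r)$-extremal.*

*(ii) Let $N\to\infty$ through any infinite set, with $L,M,R,\omega,W$ fixed and $\sigma=O(h)$. Suppose that (2) holds, that the processes are proper in velocities, and that*

$$\rho_W(q)\to0\quad\text{as }q\to\infty.\tag{9}$$

*Then for each $\varepsilon>0$ there is $K$ such that $(\bar x,\bar u)$ is an $(\varepsilon,Kh)$-extremal for all large $N$.*

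Condition (9) holds for compact $W$ in every space, since an $\varepsilon$-net of $n$ points gives $\rho_W(q)\le\varepsilon+M\sqrt{n/q}$. It holds for every bounded $W$ if $X$ has *nontrivial type*, that is, if
$$\mathbb E\Big\|\sum\chi_iv_i\Big\|\le C_s\Big(\sum\|v_i\|^s\Big)^{1/s}$$
for some $s\in(1,2]$ and all finite families $(v_i)$. In that case $\rho_W(q)\le C_sMq^{1/s-1}$. One may take $C_s=1$ in $\ell_s$, and $s=2$, $C_2=1$ in any Hilbert space.

For smooth dynamics we recover the form of Theorem 1, without assumption (c) and with a state constraint.

**Corollary 1.** *Let $X=\mathbb R^n$, and let optimal processes of $(P_N)$ satisfy (a) and (b). Suppose that $g,g_x$ are continuous on the tube and that all $\varphi_i$ are Lipschitz near $\tilde x$. Then, for each $\varepsilon>0$ and all large $N$, conditions (1) and (4) hold with*

$$p_k=p_{k+1}+hH_x(t_k,\bar x_k,p_{k+1},\bar u_k)-\mu_kg_x(t_k,\bar x_k),$$

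$$-p_N\in\sum_{i=0}^m\partial(\lambda_i\varphi_i)(\tilde x)+\mu_Ng_x(T,\bar x_N),$$

$$\sum_{i=1}^{m_1}\lambda_i|\varphi_i(\bar x_N)-\alpha_i|+\sum_{k=0}^N\mu_k|g(t_k,\bar x_k)-\beta|<\varepsilon.$$

The next result shows that (9) is the right condition and that the dependence on $q$ is sharp. All problems in it have $T=1$, a constant control set, a convex Lipschitz cost, and no endpoint or state constraints.

**Theorem 3. (Limits of Validity of the AMP)**

*(i) Let $W\subset X$ be closed, bounded, convex and symmetric, and suppose that (9) fails. Then there are $c>0$, an infinite set of $N$, and a problem with $f=u+b(t)\in W$, $b$ continuous, with the following properties. The problems $(P_N)$ have optimal processes that are proper in velocities and have convergent endpoints. No optimal process of these $(P_N)$ is an $(\varepsilon,r)$-extremal for any $\varepsilon<c$ and $r>0$.*

*(ii) Let $1<s\le2$, $N\ge2q$ and $c=\frac12q^{1/s-1}$. In $\ell_s^{2N+2}$ there are two problems with $f=u$, finite $U$, $L=M=3$ and $\omega=0$, such that:*

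- *the first has an optimal process that admits a $q$-partition of oscillation $0$ and is not an $(\varepsilon,r)$-extremal for any $\varepsilon<c$ and $r>0$;*
- *the second has an optimal process with constant control that is not an $(\varepsilon,r)$-extremal for any $\varepsilon<c$ and $r\le qh$.*

A space without nontrivial type contains the spaces $\ell_1^n$ uniformly [10, Chapter 9], so (9) fails for its unit ball. Hence **condition (9) can be omitted from Theorem 2(ii) if and only if $X$ has nontrivial type.** By Theorem 3(ii), the error of order $q^{1/s-1}$ at a radius of order $qh$ is optimal among dimension-free bounds in $\ell_s$, including the Euclidean case. We do not claim that it is optimal in a fixed finite dimension.

Several tools below are known. Applying Ekeland's principle to a maximum function is Clarke's method [6]. Lemma 1 is the infinite convolution of [11], [12]. Lemma 2 is a partial-sum version of Maurey's sampling argument [13]. The connection between type and approximate convexification of sets is also known; see [14], [15].

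Two further steps produce the pointwise condition (1). We relax the problem using needle velocities frozen along $\bar x$, so that only $\bar u$ enters the adjoint inclusion. We then move the state multipliers to the ends of the blocks, so that the adjoint sequence has no jumps inside a block.

## II. Proof of Theorem 2

**Lemma 1.** Let $F:B(\bar x,R)\to X$ be $L$-Lipschitz and let $0<\tau<R$. There is an $L$-Lipschitz, Gâteaux differentiable map $\tilde F:B(\bar x,R-\tau)\to X$ such that $\tilde F(\bar x)=F(\bar x)$, $\|\tilde F-F\|\le2L\tau$, the map $(x,e)\mapsto\tilde F'(x)e$ is continuous, and

$$\tilde F'(x)^*p\in\partial^r\langle p,F\rangle(\bar x)\quad\text{if } p\in X^*\text{ and }\|x-\bar x\|+\tau<r\le R.\tag{10}$$

**Proof of Lemma 1.** Take a sequence $(e_i)_{i\ge1}$ dense in the unit sphere. Let $s_i$ be independent random variables with smooth densities $\phi_i$ supported in $[-2^{-i}\tau,2^{-i}\tau]$. Put $Y=\sum s_ie_i$ and $\hat F(x)=\mathbb EF(x+Y)$. Since $\|Y\|\le\tau$, the map $\hat F$ is $L$-Lipschitz on $B(\bar x,R-\tau)$ and $\|\hat F-F\|\le L\tau$.

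A change of variable shows that the derivative of $\hat F$ in the direction $e_i$ exists and equals

$$-\mathbb E\int F(x+Y-s_ie_i+ae_i)\,\phi_i'(a)\,da,$$

which is continuous in $x$. Thus $\hat F$ is $C^1$ along the span of any finitely many $e_i$. On a dense subspace of directions, its directional derivative is therefore linear, of norm at most $L$, and continuous in $x$. The Lipschitz bound extends these properties to all directions and gives joint continuity.

Let $x$ be as in (10). For small $a>0$, the segment from $x+Y$ to $x+Y+ae$ lies in $B(\bar x,r)$. Applying Lebourg's mean value theorem [6, Theorem 2.3.7] on this segment, taking expectations and letting $a\downarrow0$, we get

$$\langle p,\hat F'(x)e\rangle\le\sup\{\langle\xi,e\rangle:\xi\in\partial^r\langle p,F\rangle(\bar x)\}.$$

Separation yields (10) for $\hat F$. Take $\tilde F=\hat F+F(\bar x)-\hat F(\bar x)$. ∎

Let $\Theta$ consist of the nonnegative summable functions $\theta$ on $\{(k,u):0\le k<N,\ u\in U(t_k)\}$ with

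$$\sum_u\theta(k,u)\le1\ \text{ for all }k,\qquad\|\theta\|:=\sum_{k,u}|\theta(k,u)|\le q.$$

This set is complete in the $\ell_1$ metric. Put $w_k(\theta)=\sum_u\theta(k,u)d_k(u)$.

**Lemma 2.** For each $\theta\in\Theta$ there are $u_k\in U(t_k)$, different from $\bar u_k$ for at most $3q$ indices, such that

$$\max_{k\le N}\Big\|\sum_{j<k}\big(d_j(u_j)-w_j(\theta)\big)\Big\|\le48q\rho_W(q).\tag{11}$$

**Proof of Lemma 2.** The sequence $a(n)=n\rho_W(n)$, with $a(0)=0$, is subadditive, and it is nondecreasing by Jensen's inequality. Hence

$$a(n)\le\lceil n/q\rceil a(q)\le(n+q)\rho_W(q).$$

Choose the $u_k$ independently, giving probability $\theta(k,u)$ to $u$ and the remaining probability to $\bar u_k$. Then $\mathbb Ed_k(u_k)=w_k(\theta)$. The number $S$ of indices with $u_k\ne\bar u_k$ satisfies $\mathbb ES\le q$.

Let $Z$ be the left side of (11). Symmetrization and Lévy's inequality [10, Lemma 6.3 and Proposition 2.3] give

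$$\mathbb EZ\le2\,\mathbb E\max_k\Big\|\sum_{j<k}\chi_jd_j(u_j)\Big\|\le4\,\mathbb E\Big\|\sum_{j<N}\chi_jd_j(u_j)\Big\|.$$

Conditionally on the controls, the last sum has at most $S$ nonzero terms, and each $d_j(u_j)$ is a difference of two elements of $W$. Thus $\mathbb EZ\le8\,\mathbb Ea(S)\le16q\rho_W(q)$. By Markov's inequality, each of the events $S>3q$ and $Z>48q\rho_W(q)$ has probability at most $1/3$. Some outcome avoids both. ∎

**Lemma 3.** If the processes are proper in velocities, then for each fixed $q$ there are $q$-partitions whose oscillations tend to $0$ as $N\to\infty$.

**Proof of Lemma 3.** Put $\Delta_a=\Delta(a-1,a)$, so that $\Delta_0=\Delta_N=\infty$, and let

$$\kappa_n=\max_{0\le a\le N-n}\min\{\Delta_a,\Delta_{a+n}\}.$$

We show by induction on $n$ that $\kappa_n\to0$ as $N\to\infty$. For $n=1$, this is properness with $j=1$.

Let $n\ge2$, and suppose that $\Delta_a,\Delta_b\ge c>0$ along a subsequence, where $b=a+n$. By the induction hypothesis, $\Delta_i\to0$ for $a<i<b$. Along a further subsequence, either $b=N$ or $\Delta_{b+1}\to0$. By the triangle inequality, every $k\in\{a,\dots,b-1\}$ is at $\Delta$-distance at least $c-o(1)$ from each of $a-1$, $b$ and $b+1$. For $k=a+\lfloor n/2\rfloor$ and $j=\lfloor n/2\rfloor+1$ we have $k-j=a-1$ and $k+j\in\{b,b+1\}$. This contradicts properness.

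Now put $\kappa'=\max_{n\le q}\kappa_n$. For large $N$, cut the index set before every $a$ with $\Delta_a>\kappa'$. Any two cuts, including $0$ and $N$, are more than $q$ apart. Each piece can therefore be divided into blocks of lengths between $q$ and $2q-1$. The resulting oscillation is at most $2q\kappa'\to0$. ∎

**Proof of Theorem 2.** We begin with (i). Put

$$\Lambda=e^{LT},\qquad\Gamma=48L\Lambda qh\eta.$$

Since $0<\eta\le2M+T+1$, the choice of $C$ gives

$$9M\Lambda qh<r,\qquad\Gamma+LM\Lambda qh\le r,\qquad\Gamma<\delta_i\quad(i>m_1).\tag{12}$$

For a sequence $x=(x_0,\dots,x_N)$, let $\Phi(x)$ be the maximum of the terms

$$\begin{gathered}\varphi_0(x_N)-\varphi_0(\bar x_N),\qquad\varphi_i(x_N)-\alpha_i\quad(1\le i\le m_1),\\ \pm\varphi_i(x_N)-\delta_i\quad(i>m_1),\qquad g(t_k,x_k)-\beta\quad(0\le k\le N).\end{gathered}\tag{13}$$

Then $\Phi(\bar x)=0$. Every trajectory $x$ of the discrete control system satisfies $\Phi(x)\ge-\sigma$, since otherwise it would be feasible and would improve the cost by more than $\sigma$.

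*Step 1: an auxiliary system.* Choose $0<\tau\le M\Lambda qh$ with $2L\tau T\le(qh)^2$. Let $\tilde F_k$ be obtained from $F_k$ by Lemma 1, with center $\bar x_k$. Define $z(\theta)$ by

$$z_{k+1}=z_k+h\tilde F_k(z_k)+hw_k(\theta),\qquad z_0=x_0.$$

We have $z(0)=\bar x$, and induction gives

$$\|z_k(\theta)-\bar x_k\|\le2M\Lambda h\|\theta\|.\tag{14}$$

By (12), the recursion is therefore well defined for all $\theta$ with $\|\theta\|\le q$, including signed ones. Its solution is Lipschitz in $\theta$. By Lemma 1, it is $C^1$ in any finitely many coordinates of $\theta$ when $\|\theta\|<q$.

Put $J(\theta)=\Phi(z(\theta))$, so that $J(0)=0$. We claim that

$$J\ge-\Gamma\quad\text{on }\Theta.\tag{15}$$

Given $\theta$, take the control $u$ from Lemma 2, and let $x$ be its trajectory in the original discrete system. As long as $x_k\in B(\bar x_k,R)$, an unchanged step multiplies $\|x_k-\bar x_k\|$ by at most $1+Lh$, and a changed step increases it by at most $3Mh$. By induction, $\|x_k-\bar x_k\|\le9M\Lambda qh<r$ for all $k$. Write

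$$x_{k+1}=x_k+hF_k(x_k)+hd_k(u_k)+he_k,$$

where

$$e_k=[f(t_k,x_k,u_k)-f(t_k,\bar x_k,u_k)]-[F_k(x_k)-F_k(\bar x_k)].$$

At unchanged steps $e_k=0$, and at the others $\|e_k\|\le2\omega(r)$. Subtracting the two recursions and using (11), we obtain

$$\|x_k-z_k\|\le Lh\sum_{j<k}\|x_j-z_j\|+2L\tau T+48qh\rho_W(q)+6qh\,\omega(r).$$

The discrete Gronwall inequality gives

$$\|x_k-z_k\|\le48\Lambda qh\big(\rho_W(q)+\omega(r)+qh\big).$$

Since $J(\theta)\ge-\sigma-L\max_k\|x_k-z_k\|$, claim (15) follows.

*Step 2: multipliers.* By (15) and Ekeland's principle, there is $\hat\theta\in\Theta$ with $\|\hat\theta\|\le q/2$ that minimizes

$$J(\theta)+\frac{2\Gamma}{q}\|\theta-\hat\theta\|$$

over $\Theta$. From now on $z_k=z_k(\hat\theta)$, so that $\|z_k-\bar x_k\|\le M\Lambda qh$ by (14). Call a step $l$ *free* if $\sum_u\hat\theta(l,u)<1$. Since $\|\hat\theta\|<q$, every block contains a free step.

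Put $A_k=\tilde F_k'(z_k)$, $G(k,k)=I$, and

$$G(j,k)=(I+hA_{j-1})\cdots(I+hA_k),\qquad j>k.$$

The derivative of $z_j$ with respect to $\theta(l,u)$ is $hG(j,l+1)d_l(u)$ for $j>l$, and zero for $j\le l$.

We use the following consequence of Fermat's rule and the sum, maximum and chain rules. See [6, Sections 2.3, 2.4] for the Clarke subdifferential and [5, Sections 3.2, 5.1] for the limiting one.

> Let $\psi_a$ be finitely many locally Lipschitz functions, and let $\Xi_a$ be $C^1$ maps from a neighborhood of $0\in\mathbb R^n$ into $X$. Suppose that $0$ locally minimizes $\max_a\psi_a(\Xi_a(s))+b\sum_is_i$ over $s\ge0$. Then there are weights $c_a\ge0$ with sum $1$, supported on the indices that attain the maximum at $0$, and $\zeta_a\in\partial\psi_a(\Xi_a(0))$, such that
> $$\sum_ac_a\Big\langle\zeta_a,\frac{\partial\Xi_a}{\partial s_i}(0)\Big\rangle\ge-b\quad\text{for all }i.$$

Adding small masses to $\hat\theta$ at finitely many pairs $(l,u)$ with $l$ free keeps it in $\Theta$. The rule thus applies to the terms (13), with $b=2\Gamma/q$. The weights and subgradients range over a fixed compact set, where the subdifferentials carry the weak\* topology. The inequality for each pair $(l,u)$ defines a closed subset of it. By the finite intersection property, one choice serves all pairs with $l$ free.

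A term of (13) with positive weight has value $J(\hat\theta)\ge-\Gamma$ at $(z_k)$. By (12), its value at $\bar x$ is at least $-r$. If the term is $\pm\varphi_i(z_N)-\delta_i$, then

$$\pm\varphi_i(z_N)\ge\delta_i-\Gamma>0.$$

In particular, at most one of the two signs has positive weight.

Let $\lambda_i$ be the weight of the $i$th endpoint term, taken with that sign when $i>m_1$. Let $\nu_j$ be the weight of the $j$th state term, and let $\hat\gamma_j\in\partial_xg(t_j,z_j)$ be its subgradient. Then $\sum|\lambda_i|+\sum\nu_j=1$, and (7) holds with $z=z_N$. The weighted sum $\zeta$ of the endpoint subgradients satisfies

$$\zeta\in\sum_i\partial(\lambda_i\varphi_i)(z_N),\qquad\|\zeta\|+\sum_j\nu_j\|\hat\gamma_j\|\le L.\tag{16}$$

For a free step $l$, define

$$\pi_{l+1}=-G(N,l+1)^*\zeta-\sum_{j>l}\nu_jG(j,l+1)^*\hat\gamma_j.$$

The inequalities obtained above read

$$\sup_{d\in D_l}\langle\pi_{l+1},d\rangle\le\frac{2\Gamma}{qh}=96L\Lambda\eta.\tag{17}$$

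*Step 3: moving the state multipliers.* Fix one free step $l$ in each block $\{a,\dots,b-1\}$. For $j$ in this block, put

$$j^\sharp=a\ \text{ if }j\le l,\qquad j^\sharp=b\ \text{ if }j>l.$$

Put also $N^\sharp=N$. Then $|j^\sharp-j|\le2q$. For every $k$ in the block with chosen step $l$, and every $0\le j\le N$,

$$j^\sharp\ge k+1\iff j>l.\tag{18}$$

Define

$$\mu_k=\sum_{j:\,j^\sharp=k}\nu_j,\qquad\mu_k\gamma_k=\sum_{j:\,j^\sharp=k}\nu_j\hat\gamma_j,$$

with $\gamma_k=0$ when $\mu_k=0$, and

$$p_k=-G(N,k)^*\zeta-\sum_{j:\,j^\sharp\ge k}\nu_jG(j^\sharp,k)^*\hat\gamma_j.$$

Conditions (4), (6) and (8) follow from Step 2 and $2qh\le r$. Moreover,

$$p_k=p_{k+1}+hA_k^*p_{k+1}-\mu_k\gamma_k.$$

Since $\|z_k-\bar x_k\|+\tau<r$, inclusion (10) gives (5).

*Step 4: the maximum condition at every step.* We have $\|G(j,k)\|\le\Lambda$. Changing one index by one, within the range $k\le j$, changes $G$ by at most $L\Lambda h$. Passing through the pair $(\max\{j,j'\},\min\{k,k'\})$, we get

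$$\|G(j,k)-G(j',k')\|\le L\Lambda h\big(|j-j'|+|k-k'|\big).$$

Let $k$ be any step, and let $l$ be the chosen free step of its block. By (18), the sums defining $p_{k+1}$ and $\pi_{l+1}$ run over the same indices $j$. With (16), this gives

$$\|p_{k+1}-\pi_{l+1}\|\le4L^2\Lambda qh,\qquad\|\pi_{l+1}\|\le L\Lambda.$$

Elements of $D_k$ have norm at most $2M$, and $\Delta(k,l)\le\kappa$. Hence (17) yields

$$\sup_{d\in D_k}\langle p_{k+1},d\rangle\le96L\Lambda\eta+L\Lambda\kappa+8ML^2\Lambda qh\le C(\eta+\kappa).$$

This is (1), and (i) is established.

For (ii), let $\sigma\le\sigma_0h$. Fix an integer $q\ge\sigma_0$ with $C(\rho_W(q)+\sigma_0/q)<\varepsilon/2$, and take the partitions of Lemma 3. As $N\to\infty$, the quantities $r$, $\omega(r)$, $qh$ and $\kappa$ tend to zero. Also $r\eta=O(h)$, so (2) gives $\delta_i\ge r\eta$ for large $N$. Part (i) now proves the assertion with $K=Cq$. ∎

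**Proof of Corollary 1.** For large $N$, hypotheses (H1) and (H2) hold with fixed constants, a linear $\omega$, and a ball $W$. We have $\|\bar x_k-\bar x_l\|\le Mh|k-l|$. Uniform continuity of $f$ and $U$ therefore turns (3) into properness in velocities.

Apply Theorem 2(ii) with $\varepsilon/2$, so that $r=Kh\to0$. The adjoint sequences are bounded by $Le^{LT}$. The following statements hold uniformly in $k$:

- Every element of $\partial_x^rH$ in (5) is within $o(1)$ of $H_x(t_k,\bar x_k,p_{k+1},\bar u_k)$.
- If $\mu_k>0$, then (8) gives $\gamma_k=g_x(t_k,\bar x_k)+o(1)$ and $g(t_k,\bar x_k)=\beta+o(1)$.
- Every element of $\partial(\pm\varphi_i)(z)$ is within $o(1)$ of $\partial(\pm\varphi_i)(\tilde x)$, because the limiting subdifferential is locally bounded and has closed graph.

Make these replacements in (5) and (6). Since $\sum\mu_k\le1$, Gronwall's inequality shows that the adjoint sequence changes by $o(1)$ uniformly. So does the error in (1). The slackness estimate follows from (7) and the second statement above. ∎

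## III. Proof of Theorem 3

Call a finite family $(v_i)$ a *$\vartheta$-family* if $\|\sum a_iv_i\|\ge\vartheta\sum|a_i|$ for all real $a_i$.

We use Elton's theorem [16]; see also [17]. For each $c>0$ there is $c'>0$ such that any $n$ vectors in the unit ball of a real Banach space with $\mathbb E\|\sum\chi_iv_i\|\ge cn$ contain a $c'$-family of at least $c'n$ vectors.

**Lemma 4.** Let $V$ be a convex symmetric subset of the unit ball with $\rho_V(q)\not\to0$. There is $\vartheta>0$ such that $V\cap\ker Q$ contains arbitrarily long $\vartheta$-families for every $n$ and every bounded linear map $Q:X\to\mathbb R^n$.

**Proof of Lemma 4.** By Elton's theorem, $V$ contains arbitrarily long $4\vartheta$-families for some $\vartheta\in(0,1/4]$. The set $QV$ is bounded, and $Q(2\vartheta V)$ is a neighborhood of $0$ in its span. By the pigeonhole principle, there are $4\vartheta$-families $(v_i)$ in $V$ of any even length such that

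$$v_i'=\tfrac12(v_{2i}-v_{2i-1})\quad\text{satisfies}\quad Qv_i'\in Q(2\vartheta V).$$

The $v_i'$ again form a $4\vartheta$-family in $V$. Choose $y_i\in2\vartheta V$ with $Qy_i=Qv_i'$. Then the vectors $(v_i'-y_i)/2$ form a $\vartheta$-family in $V\cap\ker Q$. ∎

**Proof of Theorem 3.** In all the problems below, $x_0=0$ and $f$ does not depend on $x$. Conditions (4)–(6) then force $\lambda_0=1$ and a constant adjoint $p\in-\partial\varphi_0(z)$.

*(i)* Let $V$ be a positive multiple of $W$ contained in $W/3$ and in the unit ball. Take $\vartheta$ from Lemma 4 and put $c=\vartheta/16$. Fix $e\in V\setminus\{0\}$ and $\ell\in X^*$ with $\ell(e)=1$. Choose primes $N_1<N_2<\cdots$ with $N_j\ge j2^j$.

We choose $\vartheta$-families $(v_{j,i})_{i=1}^{2N_j}$ in $V\cap\ker\ell$, with spans $X_j$, as in Mazur's construction of basic sequences. After the $j$th family, select finitely many functionals of norm one whose largest absolute value at each $y\in X_1+\dots+X_j$ is at least $\|y\|/2$. Lemma 4 allows all later families to be placed in their kernels. For any finite sum of vectors $y_i\in X_i$ we then have $\|y_1+\dots+y_j\|\le2\|\sum y_i\|$, and so

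$$\|y_j\|\le4\Big\|\sum_iy_i\Big\|.\tag{19}$$

Let $\bar v_j$ be the mean of the $j$th family. Define

$$U=\{0\}\cup\{e+\bar v_j:j\ge1\}\cup\{v_{j,i}:j\ge1,\ i\le2N_j\},$$

$$b(t)=-\sum_{j\ge1}\frac{j}{N_j}\cos(2\pi N_jt)\,\bar v_j,\qquad\varphi_0(x)=c\,\ell(x)+\|x-\ell(x)e\|.$$

The function $b$ is continuous with values in $V$, so $u+b(t)\in3V\subset W$.

Let $N=N_j$. Because the $N_i$ are distinct primes,

$$h\sum_{k<N}b(t_k)=-jh\,\bar v_j.$$

Suppose that a control takes the value $e+\bar v_j$ exactly $n$ times and the value $v_{j,i}$ exactly $n_i$ times. Then $\ell(x_N)\ge nh$. The vector $x_N-\ell(x_N)e$ is a finite sum of elements of the spaces $X_i$, with $j$th term

$$y_j=h\Big[(n-j)\bar v_j+\sum_in_iv_{j,i}\Big].$$

At least half of the $2N_j$ numbers $n_i$ vanish, so $\|y_j\|\ge h\vartheta|n-j|/2$. By (19),

$$\varphi_0(x_N)\ge ch\big(n+2|n-j|\big)\ge chj,$$

and the last inequality is strict unless $n=j$.

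The control equal to $e+\bar v_j$ on the first $j$ steps and to $0$ afterwards has endpoint $jhe$ and cost $chj$. It is therefore optimal, and its endpoints tend to $0$. It is proper in velocities, since $D_k=U-\bar u_k$ is constant on two intervals whose lengths tend to infinity.

Every optimal control has $n=j$ and thus takes the value $e+\bar v_j$. Since $\varphi_0(x+ae)=\varphi_0(x)+ca$, we have $\langle p,e\rangle=-c$ for every $p\in-\partial\varphi_0(z)$ and every $z$. Consequently,

$$\max_i\langle p,v_{j,i}\rangle\ge\langle p,\bar v_j\rangle=\langle p,e+\bar v_j\rangle+c.$$

Hence (1) fails for $\varepsilon<c$.

*(ii)* Write points of $\ell_s^{2N+2}$ as $(x^1,x^2,y)$ with $y\in\ell_s^{2N}$. Let $e_i$ be the coordinate vectors of $\ell_s^{2N}$, and let $\bar e$ be their mean. Put

$$a=(1,1,0),\qquad b_i=(0,1,e_i-\bar e).$$

These vectors have norm at most $3$, and the mean of the $b_i$ is $(0,1,0)$.

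Suppose that a control with values among $0,a,b_1,\dots,b_{2N}$ takes the value $b_i$ exactly $n_i$ times, and let $n=\sum n_i\le N$. When $n_i\ge1$, the $i$th coordinate of $y_N/h$ is $n_i-n/(2N)\ge n_i/2$. Therefore

$$\|y_N\|\ge\tfrac12hn^{1/s}\ge ch\min\{n,q\}.\tag{20}$$

For the first problem, take

$$U=\{0,a,b_1,\dots,b_{2N}\},\qquad\varphi_0=cx^1+|x^2-qh|+\|y\|.$$

If $a$ is used $n'$ times, then (20) gives

$$\varphi_0(x_N)/h\ge cn'+|n'+n-q|+c\min\{n,q\}\ge cq.$$

Equality holds for the control equal to $a$ on the first $q$ steps and to $0$ afterwards. Since $N\ge2q$, this optimal process admits a $q$-partition of oscillation $0$. Every possible adjoint has $p^1=-c$, so $\max_i\langle p,b_i\rangle\ge\langle p,a\rangle+c$. Thus (1) fails for $\varepsilon<c$.

For the second problem, take

$$U=\{0,b_1,\dots,b_{2N}\},\qquad\varphi_0=c\max\{qh-x^2,0\}+\|y\|.$$

By (20), every control costs at least $cqh$, so $\bar u\equiv0$ is optimal. If $\|z\|<qh$, then every $p\in-\partial\varphi_0(z)$ has $p^2=c$. Hence $\max_i\langle p,b_i\rangle\ge c$, and (1) again fails for $\varepsilon<c$. Both costs are convex and $3$-Lipschitz. ∎
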